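# Optimal Normalization of Nonlinear Quantum State Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A degree-$n$ polynomial function $f$ of quantum states can be measured by a generalized SWAP test whose $\pm1$ outcome has mean $f/\gamma$. In the quantum state function framework of Yao, Liu, Lin and Wang, $\gamma$ is the $\ell_1$ norm of the coefficients, which is often exponential in $n$. We ask how small $\gamma$ becomes when each shot may use $N>n$ copies. The best dimension-independent value is the supremum of $|f|$ over *graded* states, which have a bosonic and a fermionic part. For one state, the worst-case ratio between the $N$-copy optimum and this value is $\exp\Theta(n^2/N)$ for all $N\ge n$. Hence $\Theta(n^2)$ copies per shot are necessary and sufficient to come within a factor of two. For two states, or any larger fixed number, the answer is $2^{\Theta(n)}$. The one-state result also gives an exactly unbiased counterpart of quantum signal processing that uses only copies.

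## I. Introduction

Entropies, fidelities and partition functions are usually estimated through polynomial approximations, whose monomials are expectations of cyclic shifts [2]. The quantum state function (QSF) framework [1] combines the shifts in one circuit. It takes $n$ copies of $\rho$ and returns a sign with mean $\gamma^{-1}\sum_j\alpha_j\operatorname{Tr}\rho^j$, where $\gamma=\sum_j|\alpha_j|$. The same construction handles words in several states.

The number of shots is proportional to $\gamma^2$, and the same coefficient norm appears in the later estimators of [3]. As observed in [1], it can be exponentially large for a function that is bounded on all states. Quantum signal processing avoids this cost, but needs purified queries [4]. The standard simulations of such queries from copies introduce bias [5, 6].

This leaves a basic question about the QSF construction. How much of $\gamma$ is forced by the function, and how many copies per shot does it take to remove the rest?

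We answer both parts. Theorem 1 identifies the optimal normalization. Theorem 2 gives the full trade-off between copies and normalization for one state. Theorem 3 shows that a second state raises the required number of copies from quadratic to exponential. Throughout, $C,c>0$ denote absolute constants that may change between occurrences.

## II. The Optimal Normalization

For a word $w=a_0\cdots a_l$ in the letters $1,\dots,m$, write $w(\rho)=\rho_{a_0}\cdots\rho_{a_l}$. A *state function of degree $n$* is an expression

$$
f(\rho_1,\dots,\rho_m)=\sum_{1\le |w|\le n}\alpha_w\operatorname{Tr}w(\rho)
$$

that is real on states. We use the same formula for arbitrary matrices.

For $N\ge n$, let $\gamma_N(f)$ be the least $\gamma$ with the following property: in every dimension, some measurement on $\bigotimes_a\rho_a^{\otimes N}$ has an outcome $X=\pm1$ with $\gamma\langle X\rangle=f$ for all inputs. Equivalently, $f$ is the expectation of an observable of norm at most $\gamma$. This quantity is nonincreasing in $N$, and the linear combination of shifts in [1] gives $\gamma_N\le\|\alpha\|_1$.

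Say that a site has *color* $a$ if it holds $\rho_a$. In the group algebra of $\mathfrak S_{mN}$, let $U_w$ be the average of $(i_0\,i_1)(i_0\,i_2)\cdots(i_0\,i_l)$ over distinct sites $i_t$ of colors $a_t$. Then $U_f=\sum_w\alpha_wU_w$ is the quantum U-statistic of $f$ [9], and

$$
\gamma_N(f)=\|U_f\|, \tag{1}
$$

where the norm is the maximum over unitary representations.

Equation (1) follows by the usual symmetrization argument [10]. Averaging an observable over color-preserving permutations keeps its expectation and does not increase its norm. The input states span the invariant operators, so the average must equal $U_f$. Finally, the permutation representation is faithful in dimension $d\ge mN$. In particular, $U_f$ is self-adjoint.

A *graded state* consists of tuples $A,B$ of positive semidefinite matrices, on finite-dimensional spaces $V_+,V_-$, with $\operatorname{Tr}A_a+\operatorname{Tr}B_a=1$ for each $a$. Ordinary states have $B=0$. Define

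$$
\Gamma(f)=\sup_{(A,B)}|f(A)-f(-B)|.
$$

**Theorem 1.** *Every degree-$n$ function of $m$ states satisfies $\gamma_N(f)\ge\Gamma(f)$. For $0<\delta\le1$,*

$$
\gamma_N(f)\le(1+\delta)\Gamma(f)\qquad\text{whenever }N\ge C^nm^{25}\delta^{-4}.
$$

*In particular, $\lim_N\gamma_N(f)=\Gamma(f)$.*

**Proof.** Let $V=V_+\oplus V_-$, with projectors $P_\pm$ and parity $Z=P_+-P_-$. Permutations act unitarily on $V^{\otimes mN}$ by permuting the factors and multiplying by the sign of the permutation induced on the odd factors. For $i<j$, a transposition acts as $S_{ij}=D_{ij}+R_{ij}$, where

$$
\begin{aligned}
D_{ij}&=(P_+\otimes P_+-P_-\otimes P_-)_{ij}\,\mathrm{SWAP}_{ij},\\
R_{ij}&=(P_+\otimes P_-+P_-\otimes P_+)_{ij}\,\mathrm{SWAP}_{ij}\prod_{i<l<j}Z_l .
\end{aligned}\tag{2}
$$

Evaluate $U_w$ in the state $\bigotimes_a(A_a\oplus B_a)^{\otimes N}$. A term containing $R_{i_0i_t}$ changes the parity of site $i_t$, so its expectation vanishes. Tracing out $i_t$ turns $D_{i_0i_t}$ into $A_{a_t}\oplus(-B_{a_t})$ acting on $i_0$. The expectation is therefore $\operatorname{Tr}w(A)-\operatorname{Tr}w(-B)$, and (1) gives the lower bound. The upper bound is proved in Appendix B. ∎

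For one state, write $f(\rho)=\operatorname{Tr}[\rho\,q(\rho)]$ with $\deg q<n$, and let $\|q\|=\max_{[-1,1]}|q|$. Then

$$
\Gamma(f)=\sup_{\sum_i|x_i|=1}\Big|\sum_i|x_i|\,q(x_i)\Big|,\qquad \tfrac13\|q\|\le\Gamma(f)\le\|q\|, \tag{3}
$$

where the $x_i$ are real. For the lower estimate, taking many small $x_i$ gives $|q(0)|\le\Gamma$. Taking $\lfloor1/|x|\rfloor$ of them equal to $x$, and the rest small, gives $|sq(x)+(1-s)q(0)|\le\Gamma$ with $s\ge1/2$.

Thus boundedness on all of $[-1,1]$, the familiar condition in quantum signal processing, is necessary here too, although $\rho$ has no negative eigenvalues.

**Theorem 2.** *For every degree-$n$ function of one state and every $N\ge n$,*

$$
\gamma_N(f)\le e^{Cn^2/N}\,\Gamma(f).
$$

*For each $n\ge3$, there is such a function with $\Gamma(f)=1$ and $\gamma_N(f)\ge e^{n^2/(80N)}$ for all $N\ge n$.*

**Proof.** The upper bound is proved in Appendix A. For the lower bound, put $h=\lfloor(n-1)/2\rfloor$ and $q(x)=T_{2h}((2x-1)/3)$, where

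$$
T_{2h}(x)=(-1)^h\sum_{j=0}^h\frac{(-1)^jx^{2j}}{(2j)!}\prod_{i=0}^{j-1}4(h^2-i^2)
$$

is the Chebyshev polynomial. Since $\|q\|=|q(1/2)|=1$, we have $\Gamma(f)=1$.

On $\rho=\operatorname{diag}(1+r,1-r)/2$, the function equals $T_{2h}(r/3)$. The diagonal of $U_f$ on qubits is a symmetric function of $z\in\{\pm1\}^N$ with this mean. It is therefore obtained by replacing $r^s$ with $e_s(z)/\binom Ns$, where $e_s$ is the elementary symmetric polynomial. When $|\sum_i z_i|\le1$,

$$
\frac{(-1)^je_{2j}(z)}{\binom N{2j}}=\frac{\binom{\lfloor N/2\rfloor}{j}}{\binom N{2j}}\ge\frac{(2j-1)!!}{N^j}.
$$

All terms then have the same sign. Using $h^2-i^2\ge h(h-i)$ and $n/4\le h\le N/2$, we get

$$
\gamma_N(f)\ge\sum_j\binom hj\Big(\frac{2h}{9N}\Big)^j=\Big(1+\frac{2h}{9N}\Big)^h\ge e^{h^2/(5N)}\ge e^{n^2/(80N)}.\qquad∎
$$

For one state, $U_f$ is central, so the following procedure attains $\gamma_N(f)$. Its quantum step does not depend on $f$.

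> **Algorithm 1: One optimally normalized shot**
>
> 1. Apply weak Schur sampling to $\rho^{\otimes N}$, obtaining a partition $\lambda$.
> 2. Compute $v=\sum_j\alpha_j\chi_\lambda(j\text{-cycle})$, where $\chi_\lambda$ is the normalized character.
> 3. Return $\pm1$ with probabilities $(1\pm v/\gamma_N(f))/2$.

The quadratic law fails for two states.

**Theorem 3.** *The function*

$$
f_h(\rho,\sigma)=\operatorname{Tr}\big[\sigma(I+\rho)^h\sigma(I-\rho)^h\big],
$$

*of degree $2h+2$, satisfies $\Gamma(f_h)\le2^h$ and $\gamma_N(f_h)\ge(9/4)^h/N$.*

*Consequently, the least $N$ such that $\gamma_N(f)\le2\Gamma(f)$ for all degree-$n$ functions of $m$ states is $\Theta(n^2)$ for $m=1$, and $2^{\Theta(n)}$ for every fixed $m\ge2$.*

**Proof.** Hölder's inequality gives $|f_h(A)|\le2^h\operatorname{Tr}A_\sigma$ and $|f_h(-B)|\le2^h\operatorname{Tr}B_\sigma$. Hence $\Gamma(f_h)\le2^h$.

Now use (2) with $V_+=V_-=\mathbb C$, placing the $\sigma$-sites first. Put these sites in the uniform superposition $|W\rangle$ of the $N$ configurations with exactly one odd site. Put each $\rho$-site independently in the state $I/2$.

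Each term of $U_{f_h}$ involves two distinct $\sigma$-sites $i,j$, with $i=i_0$. As in Theorem 1, tracing out a $\rho$-site replaces its transposition by $Z_i/2$. Since $S_{ij}Z_i=Z_jS_{ij}$ and $S_{ij}|W\rangle=|W\rangle$, the expectation of $U_{f_h}$ is

$$
\langle W|(I+Z_i/2)^h(I-Z_j/2)^h|W\rangle=\frac{(N-2)(3/4)^h+(9/4)^h+(1/4)^h}{N}.
$$

Equation (1) gives the lower bound. Thus $\gamma_N\le2\Gamma$ requires $N\ge(9/8)^h/2$. The remaining claims follow from Theorems 1 and 2. ∎

In a graded state, the two polynomial factors of $f_h$ always see eigenvalues of the same sign. With finitely many copies they can see opposite signs. This has weight only $1/N$, but its contribution is exponentially large.

## III. Comparison with Existing Methods

Table I compares dimension-independent ways to process one state.

| Method | Input per shot | Normalization | Bias |
|---|---|---|---|
| QSF [1] | $n$ copies | $\Vert\alpha\Vert_1$ | $0$ |
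| Singular value transformation [4] | $O(n)$ purified queries | $O(\Vert q\Vert)$ | $0$ |
| Samplizer, $n$ queries [5] | $\tilde O(n^2/\varepsilon)$ copies | that of the simulated circuit | $\varepsilon$ |
| Virtual exponentiation, $n$ calls [6] | $O(n^2\log(1/\varepsilon))$ copies | constant extra factor | $\varepsilon$ |
| Theorem 2 | any $N\ge n$ copies | $e^{O(n^2/N)}\Gamma(f)$ | $0$ |

*Table I. Resources for one shot.*

Recent work on spectrum and trace distance estimation also exploits cancellation in U-statistics [7, 8]. It bounds their variance on the input state, whereas $\gamma_N$ is their operator norm. Our lower bounds concern exact realization by a bounded outcome, as in [1], and apply once $d\ge mN$. They are not sample lower bounds for estimators that allow bias or rare large values.

Classically, the analogue of (1) is the largest Bernstein coefficient; see [13, Appendix B]. Graded tensor representations are standard in the character theory of $\mathfrak S_\infty$. For one state, the limit in Theorem 1 also follows from the theorems of Thoma and Vershik–Kerov [11]. Dudko and Nessonov [12] prove a closely related classification with operator parameters. These results give no bounds uniform in the degree, and we do not use them. The main new results here are the matching bounds on the number of copies, and the separation between one and two states.

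## IV. Applications

### A. Entropy and partition functions

**Corollary 4.** *If the coefficients of $f=\sum_j\alpha_j\operatorname{Tr}\rho^j$ have constant or alternating signs, then $\gamma_N(f)=\|\alpha\|_1$ for every $N\ge n$.*

**Proof.** Take the single point $x=1$ or $x=-1$ in (3). ∎

For example, the entropy approximant $\operatorname{Tr}[\rho\sum_{j=1}^{n-1}(I-\rho)^j/j]$ is $O(\log n)$ on states, yet it requires $\gamma=\sum_{j=1}^{n-1}2^j/j$. The Taylor polynomial of $\operatorname{Tr}(e^{-\beta\rho}-I)$, for $\beta>0$, requires $\gamma=\sum_{j=1}^n\beta^j/j!$. For these polynomials the normalization in [1] is exactly optimal, however many copies are used.

### B. Fidelity

**Corollary 5.** *If $p$ is a real polynomial with $p(0)=0$, then $\Gamma(\operatorname{Tr}p(\rho\sigma))\le\sup_{0<x\le1}|p(x)|/\sqrt x$.*

**Proof.** Both $A_\rho A_\sigma$ and $(-B_\rho)(-B_\sigma)$ have spectrum in $[0,1]$. The square roots of all their eigenvalues sum to at most

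$$
\sqrt{\operatorname{Tr}A_\rho\operatorname{Tr}A_\sigma}+\sqrt{\operatorname{Tr}B_\rho\operatorname{Tr}B_\sigma}\le1.\qquad∎
$$

The approximants $p(x)=x\sum_{j=0}^{r}\binom{2j}j4^{-j}(1-x)^j$ satisfy $0\le p(x)\le\sqrt x$ on $[0,1]$ and $p(1)=1$. They have $\Gamma=1$, although their coefficient norms grow exponentially.

### C. Polynomial transformations and time evolution

Proposition S1 below constructs, for each complex polynomial $q$ of degree less than $n$, an operator $\mathcal U(q)$ on sites $0,\dots,N-1$ with

$$
\operatorname{Tr}_{1,\dots,N-1}\big[\mathcal U(q)(I\otimes\rho^{\otimes(N-1)})\big]=q(\rho),\qquad\|\mathcal U(q)\|\le e^{Cn^2/N}\|q\|. \tag{4}
$$

Take block encodings of two such operators, on the same target and disjoint sets of copies. A Hadamard test between them realizes $\sigma\mapsto q(\rho)\sigma q(\rho)^\dagger$ exactly in sign-weighted expectation values, with rescaling factor $\|\mathcal U(q)\|^2$. Such a realization is called *virtual*.

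**Corollary 6.** *For $s\ge1$, the channel of $e^{-is\rho}$ can be virtually realized to error $\varepsilon\le1/2$, with constant rescaling, using $O(s^2+\log(1/\varepsilon))$ copies per shot.*

**Proof.** The Chebyshev coefficients of $e^{-isx}$ satisfy $|c_j|\le2(s/2)^j/j!\le2^{1-j}$ for $j\ge es$. Truncate below degree $n=O(s+\log(1/\varepsilon))$, and take $N$ to be a large multiple of $s^2+\log(1/\varepsilon)$.

The part with $j<es$ has bounded sup norm and degree $O(s)$, so (4) bounds its image under $\mathcal U$ by a constant. Each remaining term has $\|\mathcal U(T_j)\|\le2^{(j+1)/2}$. These contributions also have a bounded sum. ∎

The copy bound given in [6] is $O(s^2\log(1/\varepsilon))$. We make no comparison of gate counts.

## V. Conclusions

The unavoidable normalization of a state function is its supremum over graded states. Quadratically many copies per shot come within a factor of two for one state, while exponentially many can be needed for two. Natural next questions are the base of that exponential, and which families of two-state functions, such as $\operatorname{Tr}p(\rho\sigma)$, obey the quadratic law.

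## Appendix A. Functions of One State

Assume $n\ge2$, the case $n=1$ being trivial. Put $M=N-1$, $S_i=(0\,i)$ and $J=\sum_{i=1}^MS_i$. Define $\mathcal U$ linearly by letting $\mathcal U(x^r)$ be the average of $S_{i_1}\cdots S_{i_r}$ over distinct indices. Tracing out the copies gives the identity in (4). The norm bound follows from the next statement.

**Proposition S1.** *For $\deg q<n\le N$,*

$$
\|\mathcal U(q)-q(J/N)\|\le(e^{Cn^2/N}-1)\|q\|.
$$

### 1. Two polynomial estimates

In this subsection, $\|\cdot\|_\infty$ is the sup norm on $[0,1]$. Let $\ell(y)=n^{-2}+\min(|y|,|1-y|)$. For $\deg b\le n$, the Bernstein–Markov inequalities give

$$
|b^{(r)}(y)|\le C\big(n/\sqrt{\ell(y)}\big)^r\|b\|_\infty\qquad(0\le r\le3,\ -n^{-2}\le y\le1+n^{-2}). \tag{S1}
$$

We write $x^{\downarrow r}$ and $x^{\uparrow r}$ for falling and rising factorials.

**Lemma S2.** *Let $p(y)=\sum_{r<n}a_ry^r$ and $b(y)=\sum_{r<n}a_r(My)^{\downarrow r}/M^{\downarrow r}$. Then*

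$$
\|b\|_\infty\le e^{Cn^2/N}\|p\|_\infty,\qquad\|b-p\|_\infty\le\frac{Cn^2}{N}\|b\|_\infty.
$$

**Proof.** Let $\mathsf Bu(y)=\mathbb E\,u(\mathrm{Bin}(M,y)/M)$, so that $\mathsf Bb=p$. For $u$ between $y$ and $z$ in $(0,1)$, we have $|z-u|/(u(1-u))\le|z-y|/(y(1-y))$. Taylor's formula with integral remainder therefore gives $\|\mathsf Bb-b\|_\infty\le\|y(1-y)b''\|_\infty/M$. With (S1), this proves the second bound.

If $N\le Cn$, the first bound follows from the standard coefficient estimate $\sum|a_r|\le C^n\|p\|_\infty$ and from $|(My)^{\downarrow r}|\le M^{\downarrow r}$.

Otherwise, let $\mathsf Au(y)$ be the mean of $u$ under $\mathrm{Beta}(My+1,M(1-y)+1)$. This operator is a contraction and preserves degrees. The product $\mathsf{BA}$ is the Bernstein–Durrmeyer operator [15], which is self-adjoint on $L^2[0,1]$. Its polynomial eigenfunctions are thus the Legendre polynomials. Comparing leading coefficients gives the eigenvalues

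$$
\frac{M^{\downarrow r}}{(M+2)^{\uparrow r}}=\prod_{l>M}\Big(1-\frac{r(r+1)}{l(l+1)}\Big).
$$

Hence $\mathsf{BA}=\prod_{l>M}\big(1-\Lambda/(l(l+1))\big)$ on polynomials of degree less than $n$, where $\Lambda u=-(y(1-y)u')'$. On this space, $\|\Lambda\|\le Cn^2$ by (S1). Inverting each factor by a Neumann series gives $\|(\mathsf{BA})^{-1}\|\le e^{Cn^2/N}$. Since $\mathsf B$ is injective on this space, $b=\mathsf A(\mathsf{BA})^{-1}p$. ∎

Let $\|u\|_W$ be the infimum of the total variation of complex measures $\mu$ with $u(y)=\int e^{i\xi y}d\mu(\xi)$ on $[0,1]$. For a compactly supported $C^1$ function on $\mathbb R$, Cauchy–Schwarz and Plancherel give the Carlson–Beurling inequality

$$
\|u\|_W\le C\|u\|_2^{1/2}\|u'\|_2^{1/2}. \tag{S2}
$$

**Lemma S3.** *Let $\deg b\le n$, $0\le y_0\le1/2$ and $g(y)=(b(y)-b(y_0))/(y-y_0)$. Then $y_0\|g'\|_W\le Cn^2\|b\|_\infty$.*

**Proof.** Normalize $\|b\|_\infty=1$ and set $s_0=\ell(y_0)\ge y_0$. Take a smooth partition of unity on $[0,1]$, dyadic towards both endpoints and supported in $[-n^{-2},1+n^{-2}]$. It has $O(1)$ pieces $\psi$ at each dyadic scale $s\in[n^{-2},1]$. Each has support of length $O(s)$, on which $\ell\asymp s$ and $|\psi'|\le C/s$. Put $\delta=\sqrt s/n\le s$.

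Only $O(1)$ supports come within $s_0/4$ of $y_0$, and these have $s\asymp s_0$. On them,

$$
|g^{(r)}(y)|\le\frac{C\delta^{-r}}{\delta+|y-y_0|}\qquad(r=1,2).
$$

For $|y-y_0|\ge c\delta$, this follows from (S1) and the Leibniz rule. For the other $y$, use $g(y)=\int_0^1b'(y_0+u(y-y_0))\,du$. By (S2), these pieces satisfy $\|\psi g'\|_W\le C\delta^{-2}\le Cn^2/s_0$.

On every other support, $|y-y_0|\ge s_0/4$. Since $\ell$ is 1-Lipschitz, also $|y-y_0|\ge\ell(y)/5\ge c\delta$. Thus $|g^{(r)}|\le C\delta^{-r}/s_0$, and

$$
\|\psi g'\|_W\le C\delta^{-3/2}s^{1/2}/s_0=Cn^{3/2}s^{-1/4}/s_0.
$$

The sum over dyadic $s\ge n^{-2}$ is at most $Cn^2/s_0$. ∎

### 2. Proof of Proposition S1

We use the branching rule and the spectrum of the Jucys–Murphy element [14]. An irreducible representation $[\lambda]$ of $\mathfrak S_N$ restricts to $\mathfrak S_M$ as the multiplicity-free sum of the $[\mu]$ obtained by removing one box. On $[\mu]$, the element $J$ equals the content $\theta$ of that box, its column minus its row.

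The operator $\mathcal U(q)$ commutes with $\mathfrak S_M$, so it is also scalar on $[\mu]$. Let $E$ project onto $[\mu]$, let $\chi$ be the normalized trace on $[\lambda]$, and put $\varphi(T)=\chi(ET)/\chi(E)$. We must compare $\varphi(\mathcal U(q))$ with $q(\theta/N)$.

Tensoring with the sign representation and replacing $q(x)$ by $q(-x)$ if necessary, assume $\theta\ge0$. Set $\Pi_i=(1-S_i)/2$ and $t=(M-\theta)/2$. Then $E\sum_i\Pi_i=tE$.

*Step 1.* For every contraction $T$,

$$
|\varphi(\Pi_iT)|\le10t/M. \tag{S3}
$$

This is trivial for $t\ge M/8$. Otherwise the removed box lies in the first row, and $\lambda_1=N-2t$. The hook length formula gives

$$
\chi(E)=\frac1N\prod_{j<\lambda_1}\frac{h_{1j}}{h_{1j}-1}\ge\frac{\lambda_1-\lambda_2}N\ge1-\frac{4t}N\ge\frac12.
$$

Therefore $\chi(\Pi_i)=\chi(\sum_l\Pi_l)/M\le t/M+1-\chi(E)\le5t/M$. Since $\chi$ is a trace, $|\chi(E\Pi_iT)|\le\chi(\Pi_i)$. This proves (S3).

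*Step 2.* Let $W_i=1+(\zeta-1)\Pi_i$, which is unitary for $|\zeta|=1$, and define

$$
G(\zeta)=\varphi(W_1\cdots W_M)=\sum_{j=0}^M\omega_j\zeta^j.
$$

Here $\sum_j\omega_j=1$, but the $\omega_j$ need not be positive. By $\mathfrak S_M$-invariance, the value of $\varphi$ on a product of distinct $\Pi_i$ depends only on the number of factors. Consequently,

$$
\sum_j\omega_j\frac{j^{\downarrow r}}{M^{\downarrow r}}=\varphi(\Pi_1\cdots\Pi_r)=\varphi\Big(\mathcal U\big(((1-x)/2)^r\big)\Big).
$$

Take $p(y)=q(1-2y)$, and $b$ as in Lemma S2. We obtain

$$
\varphi(\mathcal U(q))=\sum_j\omega_j\,b(j/M). \tag{S4}
$$

Write $W_{<i}$ and $W_{>i}$ for the ordered partial products. The same invariance gives $G'=\sum_i\varphi(\Pi_iW_{<i}W_{>i})$. Also $tG=\sum_i\varphi(\Pi_iW_1\cdots W_M)$. Expanding $W_i$ in the $i$th term yields

$$
\zeta G'-tG=(\zeta-1)K,\qquad K=G'-\sum_i\varphi(\Pi_iW_{<i}\Pi_iW_{>i}).
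$$

By (S3), $|K|\le20t$ on the unit circle. Writing $K=\sum_{j=0}^{M-1}\kappa_j\zeta^j$, we have $(j-t)\omega_j=\kappa_{j-1}-\kappa_j$.

*Step 3.* Put $y_0=t/M$ and take $g$ as in Lemma S3. Summation by parts in (S4) gives

$$
\varphi(\mathcal U(q))-b(y_0)=\frac1M\sum_j(j-t)\omega_j\,g(j/M)=\frac1M\int_0^{1/M}\sum_{j<M}\kappa_j\,g'(j/M+u)\,du.
$$

The last sum has modulus at most $20t\|g'\|_W$. By Lemma S3, the whole expression has modulus at most $Cn^2\|b\|_\infty/N$.

Finally, $p(y_0)=q(\theta/M)$, and Markov's inequality gives $|q(\theta/M)-q(\theta/N)|\le n^2\|q\|/N$. Lemma S2 bounds the total error by $C(n^2/N)e^{Cn^2/N}\|q\|$. Enlarging $C$ proves the proposition. ∎

### 3. The upper bound in Theorem 2

The eigenvalue of $U_f$ on $[\lambda]$ is $\chi(\mathcal U(q))$. When $N\le Cn^2$, Proposition S1 and (3) prove the bound, since the factor $3$ can be absorbed in the exponential. For larger $N$, it suffices to show

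$$
|\chi(q(J/N))|\le\Gamma(f)+Cn^2\|q\|/N. \tag{S5}
$$

Let $a_i=\lambda_i-i$ and $l_i=\lambda_i'-i$ be the Frobenius coordinates of $\lambda$, so that $\sum_i(a_i+l_i+1)=N$. Kerov's formula for the cotransition measure [16] reads

$$
N\chi\big((z-J)^{-1}\big)=z-z\prod_i\frac{(z-a_i-1)(z+l_i+1)}{(z-a_i)(z+l_i)}.
$$

For each $u\in[0,1]$, the numbers $(a_i+u)/N$ and $-(l_i+1-u)/N$ have absolute values summing to one. Give each such number $x$ mass $|x|$, and average over $u$. The resulting probability measure $\nu$ satisfies $|\int q\,d\nu|\le\Gamma(f)$ by (3).

Put $G_\nu(z)=\int(z-x)^{-1}d\nu(x)$. The logarithm of the $i$th factor above is

$$
-\int_{a_i}^{a_i+1}\frac{ds}{z-s}+\int_{-l_i-1}^{-l_i}\frac{ds}{z-s}.
$$

Using $(z-s)^{-1}=z^{-1}+s/(z(z-s))$ and rescaling $z$ by $N$, we get

$$
\chi\big((z-J/N)^{-1}\big)=Nz\big(1-e^{-G_\nu(z)/(Nz)}\big). \tag{S6}
$$

Consider the ellipse $z=\cosh(1/n+i\phi)$, on which $|q|\le e\|q\|$. Its distance from $[-1,1]$ is at least $c/n^2$. On the part with $|z|\le1/2$, we have $|\operatorname{Im}z|\ge c/n$. Thus $|G_\nu/(Nz)|\le Cn^2/N\le1$, and (S6) differs from $G_\nu$ by at most

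$$
\frac{|G_\nu(z)|^2}{N|z|}\le\frac1N\int\frac{d\nu(x)}{|z|\,|z-x|^2}.
$$

An ellipse has length $O(r)$ inside any disc of radius $r$. Splitting at $|z|=1/2$ therefore gives $\oint|dz|/(|z||z-x|^2)\le Cn^2$, uniformly for $x\in[-1,1]$. Cauchy's formula proves (S5). ∎

## Appendix B. Functions of Several States

We prove the upper bound in Theorem 1. We condition on measured sites, as in [18], using the tomography estimator of [20]. The suppression of odd terms is analogous to that in the fermionic de Finetti theorem [19]. The errors must be controlled by $\Gamma=\Gamma(f)$, with no dependence on the size of the coefficients.

### 1. Two operator estimates

**Lemma S4.** *Suppose $\dim V_+=\dim V_-=k$. For a site $o$ and a set $I$ of $L$ other sites, $\|\sum_{i\in I}R_{oi}\|\le\sqrt{3kL}$.*

**Proof.** Conjugating by a permutation, take $o=0$ and $I=\{1,\dots,L\}$. Let $u,v$ index a basis of $V_+$, and $\beta$ a basis of $V_-$. Put

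$$
F_{u\beta}=\sum_iZ_1\cdots Z_{i-1}|u\rangle\langle\beta|_i,\qquad T=\sum_{u,\beta}|\beta\rangle\langle u|_0\otimes F_{u\beta}.
$$

The operator in the lemma is $T+T^\dagger$, whose norm is $\|T\|$. Terms on different sites anticommute, so

$$
\sum_\beta\{F_{u\beta}^\dagger,F_{v\beta}\}=\delta_{uv}\sum_i(P_-)_i+k\sum_i|v\rangle\langle u|_i.
$$

Let $H=\sum_{u,v,\beta}|v\rangle\langle u|_0\otimes F_{v\beta}F_{u\beta}^\dagger\ge0$, and let $H^{\mathsf T_0}$ be its partial transpose. The identity gives

$$
T^\dagger T+H^{\mathsf T_0}\le(k+1)L,\qquad\operatorname{Tr}_0H\le kL.
$$

The map $X\mapsto(\operatorname{Tr}X)I+X^{\mathsf T}$ is completely positive, since its Choi matrix is $I+\mathrm{SWAP}$. Hence $-H^{\mathsf T_0}\le kL$, and $T^\dagger T\le(2k+1)L$. ∎

Average the coefficients $\alpha_w$ over cyclic rotations of $w$. This changes neither $f$ nor $U_f$.

**Lemma S5.** *Let $\tau_a$ be Hermitian operators on $V$ with $\|\tau_a\|_1\le1$. Fix $j\ge1$, letters $a,b_1,\dots,b_j$, and the lengths of possibly empty words $u_0,\dots,u_j$. For any operators $H_i$ on $V\otimes\mathcal K$,*

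$$
\Big\|\sum_{u_0,\dots,u_j}\alpha_{au_0b_1\cdots b_ju_j}\,u_0(\tau)H_1u_1(\tau)\cdots H_ju_j(\tau)\Big\|\le m^{2(j+1)}(C(j+1))^n\,\Gamma\prod_i\|H_i\|.
$$

**Proof.** Let $F$ be the part of $f$ with $|w|\ge2$. Suppose $A_a\ge0$ and $\operatorname{Tr}A_a\le1$. Complete $A$ to a graded state using $B_a=(1-\operatorname{Tr}A_a)I_d/d$, and let $d\to\infty$. Comparing with $A=0$ gives $|F(A)|\le2\Gamma$.

Any complex tuple with $\|X_a\|_1\le1$ can be written as $\sum_{r=0}^3i^rA^{(r)}$, with each $A^{(r)}$ of this kind. The polynomial $F(\frac14\sum_rs_rA^{(r)})$ is bounded by $2\Gamma$ on $[0,1]^4$. Bernstein's growth inequality, applied in each variable, bounds it by $C^n\Gamma$ for complex $|s_r|\le4$. Integrating over a common phase shows that every homogeneous part satisfies $|F_l(X)|\le C^n\Gamma$.

Next take tuples $X^{(1)},\dots,X^{(r)}$ of trace norm at most one, on separate spaces, and unit vectors $e_i,e_i'$ in those spaces. We claim that, for positive lengths $l_i$ with sum $l\ge2$,

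$$
\Big|\sum_{|w_i|=l_i}\alpha_{w_1\cdots w_r}\prod_i\langle e_i|w_i(X^{(i)})|e_i'\rangle\Big|\le(Cr)^n\Gamma. \tag{S7}
$$

On the direct sum, with indices modulo $r$, set

$$
\widehat X_a=\sum_i\big(z_iX_a^{(i)}+y_i|e_{i-1}'\rangle\langle e_i|X_a^{(i)}\big).
$$

For $|y_i|=|z_i|=1$, this has trace norm at most $2r$, so $|F_l(\widehat X)|\le(Cr)^n\Gamma$. The monomial $\prod_iy_iz_i^{l_i-1}$ selects the $l$ rotations of one passage around the blocks. By cyclic invariance, its coefficient is $l$ times the sum in (S7). Cauchy's estimate proves the claim. Individual letters can be fixed in (S7), by using words of length one and scalar tuples $X_a=\delta_{ab}$.

Return to the lemma, and fix the first and last letter of every nonempty $u_i$. There are at most $m^{2(j+1)}$ choices. Words of length zero or one now give fixed contractions. For $u=bu'b'$, the spectral decompositions of $\tau_b$ and $\tau_{b'}$ give

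$$
u(\tau)=\sum_{p,p'}x_px'_{p'}\,\langle e_p|u'(\tau)|e'_{p'}\rangle\,|e_p\rangle\langle e'_{p'}|,\qquad\sum_{p,p'}|x_px'_{p'}|\le1.
$$

Fix the spectral indices. The remaining sum over words is a scalar covered by (S7), with $r\le4(j+1)$. An empty $u'$ only contributes an inner product of modulus at most one. This scalar multiplies a product of contractions and the $H_i$. Summing over the fixed choices proves the lemma. ∎

### 2. The upper bound in Theorem 1

Put $k=\lceil\sqrt{mN}\rceil$, $V_\pm=\mathbb C^k$ and $L=\lfloor(N-1)/n\rfloor$. The hypothesis on $N$ ensures $n\le k\le L$.

In each color $a$, choose a target site $o_a$ and disjoint blocks $I_a^0,\dots,I_a^{n-1}$ of $L$ other sites. Order the tensor factors so that the *reference blocks* $I_a^0$ come last.

The Berele–Regev theorem [17] states that the representation (2) contains exactly those $[\lambda]$ with $\lambda_{k+1}\le k$. Every partition of $mN$ satisfies this condition. By (1) and averaging, there is thus a state $\Phi$ on $V^{\otimes mN}$, invariant under color-preserving permutations, with $|\Phi(U_f)|=\gamma_N(f)$.

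For $w=a_0\cdots a_l$ and $o=o_{a_0}$, invariance gives

$$
\Phi(U_w)=\Phi(Y_{a_1}^1\cdots Y_{a_l}^l),\qquad Y_a^t=\frac1L\sum_{i\in I_a^t}S_{oi}=D_a^t+R_a^t. \tag{S8}
$$

Here $D_a^t$ and $R_a^t$ are the averages of the two parts in (2). Lemma S4 gives $\|R_a^t\|\le\sqrt{3k/L}$.

*Step 1: Concentration of the even part.* On a site, measure the parity $z$, followed by the uniform POVM $k|v\rangle\langle v|\,dv$ on $V_z$. Record

$$
\xi=z\big((k+1)|v\rangle\langle v|-P_z\big).
$$

If $d\mathsf M$ denotes this measurement, the second Haar moment gives

$$
\int\xi_o\otimes d\mathsf M_i=D_{oi}. \tag{S9}
$$

Let $X_a^t$ be the average record in $I_a^t$. The measurement operators commute with parity, so records of one color are exchangeable.

For a unit vector $e\in V$, put $\zeta=\langle e|\xi|e\rangle$. The Haar bounds $\int(k|\langle e|v\rangle|^2)^r dv\le r!$ and Cauchy–Schwarz give $\int e^{c|\zeta|}d\mathsf M\le CI$. Pair the sites $i\in I_a^t$ with the sites $i'\in I_a^0$, where $t\ge1$. Exchanging each pair at random shows that, for $|s|\le c$,

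$$
\mathbb E\,e^{s\sum_i(\zeta_i-\zeta_{i'})}=\mathbb E\prod_i\cosh\big(s(\zeta_i-\zeta_{i'})\big)\le(1+Cs^2)^L.
$$

The inequality does not require independence. The middle expression is the expectation of a tensor product of positive two-site operators, each at most $1+Cs^2$.

Take $s=c\sqrt{k/L}$, and use a $1/4$-net of at most $9^{4k}$ unit vectors. This gives

$$
\mathbb E\exp\big(c\sqrt{kL}\,\|X_a^t-X_a^0\|\big)\le e^{Ck}.
$$

Since $n\le k$, the $L^n$ norm of $\|X_a^t-X_a^0\|$ is at most $C\sqrt{k/L}$.

Now condition on all reference outcomes. The remaining sites of color $a$ have marginals with the same even part $A_a\oplus B_a$. These form a graded state, and

$$
\tau_a:=A_a\oplus(-B_a)=\mathbb E[X_a^t\mid\text{reference outcomes}].
$$

Conditional Jensen's inequality gives, with $\eta=C\sqrt{k/L}$,

$$
\big(\mathbb E\|X_a^t-\tau_a\|^n\big)^{1/n}\le\eta,\qquad\|R_a^t\|\le\eta. \tag{S10}
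$$

*Step 2: Expansion around the graded state.* The operators in (S8) act trivially on the reference blocks, so we may condition on their outcomes. With $\tau_a$ acting on the target, expand

$$
Y_a^t=\tau_a+(D_a^t-\tau_a)+R_a^t.
$$

The terms containing only $\tau$ sum to $\mathbb E[f(A)-f(-B)]$, which has modulus at most $\Gamma$.

Group the other terms by the word length, the first letter, and the positions, letters and types of their $j\ge1$ error factors. There are at most $n(2n)^jm^{j+1}$ groups for each $j$.

Within one group, measure every block that supplies a factor $D_a^t-\tau_a$. All factors commute with the parities of its sites. The other factors act on that block only through these parities, so fixing them leaves a single factor acting there and increases no norm. By (S9), we may then replace that factor, in expectation, by $X_a^t-\tau_a$.

For each set of outcomes, the group has the form in Lemma S5. Hölder's inequality and (S10) bound its contribution by $m^{2(j+1)}(C(j+1))^n\eta^j\Gamma$. Using $j+1\le2^j$, we conclude that

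$$
\gamma_N(f)\le\Gamma+\Gamma\sum_{j\ge1}(C^nm^6\eta)^j.
$$

Finally, $\eta\le C\sqrt n\,(m/N)^{1/4}$. The series is therefore at most $\delta$ when $N\ge C^nm^{25}\delta^{-4}$, with a sufficiently large $C$. ∎
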